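# A Logarithmic Lower Bound on the Conditioning of Polynomial Interpolation on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every system of nodes for polynomial interpolation of degree $m$ on the sphere $S^d$, $d\ge2$, has a Gram matrix with condition number at least $c\log m$, whatever positive weights are attached to the nodes. Furthermore, the interpolation operator enlarges the $L^2$ norm of some polynomial of degree at most $5m$ by a factor of at least $c\sqrt{\log m}$. The constant $c>0$ depends only on $d$.

The first bound is a case of a theorem on eigenfunction spaces of closed Riemannian manifolds of dimension at least two. For sufficiently large bandwidth, that theorem shows that sampling with condition number $\kappa$ requires a relative excess of at least $e^{-C\kappa}$ in the number of nodes. These results supply rates for nonexistence theorems obtained in 2026, by a short argument based on Hilbert's inequality. They concern mean-square stability and do not determine the growth of the Lebesgue constant.

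**Key Words.** Polynomial interpolation on the sphere, ill-conditioning, Marcinkiewicz–Zygmund inequalities, Riesz bases, Hilbert's inequality.

## 1. Introduction

The selection of interpolation nodes on the sphere $S^d$ leads to the minimax problem

$$(\mathrm P)\qquad \min_{\xi^1,\dots,\xi^N\in S^d}\ \max_{\xi\in S^d}\ \sum_{j=1}^N|\ell^j(\xi)|. \tag{1}$$

Here $N$ is the dimension of the space $\mathbb P_m$ of spherical polynomials of degree at most $m$, and the $\ell^j$ are the Lagrange polynomials. The nodes must form a fundamental system, i.e., the Gram matrix

$$G\triangleq\big(K_m(\xi^i,\xi^j)\big)_{i,j=1}^N \tag{2}$$

of the reproducing kernel $K_m$ of $\mathbb P_m$ must be nonsingular.

Polak, Royset, and Womersley (Ref. 1) treated discretizations of (P) on $S^2$ by exponential smoothing, with a feedback rule that limits the ill-conditioning caused by the smoothing parameter. Problem (P) has a second source of ill-conditioning, since the Lagrange polynomials are obtained by solving linear systems. We ask how far this second source can be controlled by the choice of nodes.

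The question also bears on the value of (P). Let $\gamma_{\min}$, $\gamma_{\rm avg}$, and $\gamma_{\max}$ be the least, mean, and greatest eigenvalue of $G$. The maximum in (1), called the Lebesgue constant, is at most

$$(N\gamma_{\rm avg}/\gamma_{\min})^{1/2}. \tag{3}$$

Womersley and Sloan (Ref. 2) computed nodes on $S^2$ by maximizing $\gamma_{\min}$ and observed Lebesgue constants growing about linearly in $m$. A bounded ratio $\gamma_{\rm avg}/\gamma_{\min}$ would prove a linear bound. Nodes that maximize $\det G$ (Refs. 3–4) satisfy $|\ell^j|\le1$, but this gives only $\gamma_{\max}/\gamma_{\min}=O(N^2)$.

Additional nodes remove the difficulty. Hyperinterpolation (Ref. 5) uses a positive cubature rule and has condition number one. By Ref. 6, about $(1+\epsilon)N$ weighted nodes suffice for a condition number $O(\epsilon^{-2})$. Density theorems of Landau type (Refs. 7–9) show that $(1-o(1))N$ nodes are needed, but they do not exclude well-conditioned square systems.

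Locally, the question concerns Riesz bases of exponentials for a Euclidean ball. Such bases exist for centrally symmetric convex polygons (Ref. 10). The first bounded set without one was found in Ref. 11. In 2026, Wan (Ref. 12) and Ortega-Cerdà (Ref. 13) proved nonexistence theorems that cover the disk and higher-dimensional balls. Huang (Ref. 14) transferred this result to the sphere: a bounded condition number forces a positive relative excess of nodes. That argument uses compactness and gives no rate. Ref. 15 gives explicit bounds for the disk when the condition number is close to one; at critical density, they yield the constant lower bound $1.66$. We know of no earlier explicit lower bound that grows with the degree.

In this paper, we prove that every fundamental system on $S^d$, $d\ge2$, satisfies

$$\gamma_{\max}/\gamma_{\min}\ge c\log m,\qquad \gamma_{\rm avg}/\gamma_{\min}\ge c_\eta(\log m)^{1-\eta}\quad(\eta>0). \tag{4}$$

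In particular, (3) cannot certify linear growth on $S^2$ for any nodes. The loss is not confined to a few eigenvalues. If $1/m\le\epsilon\le1/2$ and at most $(1+\epsilon)N$ weighted nodes are used, then at least $\epsilon N$ eigenvalues are at most $C/\log(1/\epsilon)$ times the largest one. We prove this for eigenfunction spaces on any closed manifold of dimension at least two. We also bound the $L^2$ norm of the spherical interpolation operator on $\mathbb P_{5m}$ from below.

As in Ref. 11, we use the fact that nodes suited to one spectrum are suited to all its translates. From this we construct two families of functions, indexed by directions, whose mutual inner products all equal one. Curvature makes their Fourier transforms live on nearly complementary arcs of directions, and Hilbert's inequality then forces their norms to be large.

We do not claim that the logarithm is the true order. Nor do we improve the classical lower bound $cm^{(d-1)/2}$ for the value of (P).

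Section 2 contains the basic inequality and the Euclidean case. Section 3 compares the manifold with Euclidean space, and Section 4 proves the main theorems.

## 2. Euclidean Model

Throughout, $d\ge2$, functions are complex valued, and inner products are linear in the first argument. Let $e_\alpha(y)\triangleq e^{i\alpha\cdot y}$. Let $P_r$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the functions whose Fourier transform is supported in $B_r\triangleq\{|\zeta|\le r\}$. For $0<\delta\le1/8$ and $s,t\in\mathbb T\triangleq\mathbb R/2\pi\mathbb Z$, we set

$$\theta(s)\triangleq(\cos s,\sin s,0,\dots,0),\qquad \alpha_s\triangleq(1+4\delta)\theta(s),\qquad \beta_t\triangleq(1-4\delta)\theta(t). \tag{5}$$

We will use Hilbert's inequality (Ref. 16): for nonnegative $p,q\in L^2(0,\infty)$,

$$\int_0^\infty\!\!\int_0^\infty\frac{p(x)q(y)}{x+y}\,dx\,dy\le\pi\|p\|\,\|q\|. \tag{6}$$

**Lemma 2.1.** Let $s\mapsto u_s$ and $t\mapsto w_t$ be continuous maps from $\mathbb T$ to $L^2(\mathbb R^d)$. Suppose that, for all $s,t$,

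$$P_{1+\delta}u_s=u_s,\qquad P_{1-\delta}w_t=0,\qquad |\langle e_{\beta_t-\alpha_s}u_s,w_t\rangle|\ge1/2, \tag{7}$$

and that $\|u_s\|^2,\|w_t\|^2\le K$. Then,

$$K\ge\frac1{2\pi}\log\Big(1+\frac{\pi}{20\sqrt\delta}\Big). \tag{8}$$

**Proof.** With the unitary Fourier transform, let

$$U(s,\zeta)\triangleq\hat u_s(\zeta+\alpha_s),\qquad W(t,\zeta)\triangleq\hat w_t(\zeta+\beta_t).$$

We choose jointly measurable representatives such that $U=0$ unless $|\zeta+\alpha_s|\le1+\delta$, and $W=0$ unless $|\zeta+\beta_t|\ge1-\delta$. By (7) and Plancherel's theorem, for almost all $s,t$,

$$\int|U(s,\zeta)W(t,\zeta)|\,d\zeta\ge1/2. \tag{9}$$

Fix $\zeta$ such that $U(\cdot,\zeta)$ is not identically zero. Write $-\zeta\cdot\theta(s)=r\cos D(s)$, where $r\ge0$ and $D(s)\in[0,\pi]$ is the distance from $s$ to a suitable point of $\mathbb T$. Let $Z\triangleq|\zeta|^2+15\delta^2$. Squaring the support conditions, we obtain

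$$U(s,\zeta)\ne0\ \Longrightarrow\ r\cos D(s)\ge a\triangleq\frac{Z+6\delta}{2(1+4\delta)}, \tag{10a}$$

$$W(t,\zeta)\ne0\ \Longrightarrow\ r\cos D(t)\le b\triangleq\frac{Z-6\delta}{2(1-4\delta)}. \tag{10b}$$

By the choice of $\zeta$, we have $r\ge a>0$ and $|\zeta|\le2+5\delta$, so that $Z<8$. Let $\tau\triangleq\arccos(a/r)$ and $h\triangleq20\sqrt\delta$. We claim that

$$U(s,\zeta)\ne0\Rightarrow D(s)\le\tau,\qquad W(t,\zeta)\ne0\Rightarrow D(t)\ge\tau-h. \tag{11}$$

The first implication is (10a). For the second, note that

$$b-a=\delta(4Z-6)/(1-16\delta^2).$$

If $Z\le3/2$, then $b\le a$ and $D(t)\ge\tau$. Otherwise, $r\ge a\ge3/4$ and $b-a\le35\delta$. In that case, whenever $D(t)<\tau$,

$$2(\tau-D(t))^2/\pi^2\le\cos D(t)-\cos\tau\le(b-a)/r\le70\delta,$$

and (11) follows.

Now, let $x\triangleq\tau-D(s)$ and $y\triangleq D(t)-\tau+h$. Where $UW\ne0$, both are nonnegative, and

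$$x+y\le\operatorname{dist}(s,t)+h.$$

Each of the maps $s\mapsto x$ and $t\mapsto y$ has two monotone branches with slopes $\pm1$. We apply (6) to the four pairs of branches and find that

$$\iint_{\mathbb T^2}\frac{|U(s,\zeta)W(t,\zeta)|}{\operatorname{dist}(s,t)+h}\,ds\,dt\le2\pi\|U(\cdot,\zeta)\|_{L^2(\mathbb T)}\|W(\cdot,\zeta)\|_{L^2(\mathbb T)}. \tag{12}$$

This is trivially true for the remaining $\zeta$.

Finally, we integrate (12) over $\zeta$. By the Cauchy–Schwarz inequality, the right side gives at most $4\pi^2K$. By (9), the left side gives at least

$$\frac12\iint_{\mathbb T^2}\frac{ds\,dt}{\operatorname{dist}(s,t)+h}=2\pi\log(1+\pi/h).$$

This proves (8). □

The first application shows the argument without error terms. For a measurable set $S$, let $PW_S$ be the space of $L^2$ functions whose Fourier transform vanishes outside $S$. Restriction to a set $\Xi$ is an isomorphism $PW_S\to\ell^2(\Xi)$ exactly when $\{e_\xi\}_{\xi\in\Xi}$ is a Riesz basis of $L^2(S)$.

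**Theorem 2.1.** Suppose that $B_{1-\delta}\subset S\subset B_{1+\delta}$, with $0<\delta\le1/8$, and that the restriction map $T:PW_S\to\ell^2(\Xi)$ is an isomorphism. Then,

$$\kappa\triangleq\|T\|^2\|T^{-1}\|^2\ge c\log(1/\delta),$$

where $c>0$ depends only on $d$.

**Proof.** Scale the norm of $\ell^2(\Xi)$ so that $\|T^{-1}\|=1$. The ball $B_4$ is covered by finitely many translates of $B_{1/2}\subset S$, and modulation preserves absolute values. Hence,

$$\|z|_\Xi\|\le C\sqrt\kappa\,\|z\|,\qquad z\in\operatorname{ran}P_4.$$

Choose $\chi\in\operatorname{ran}P_\delta$ of norm one. Set $a_s\triangleq e_{\alpha_s}\chi$, $b_t\triangleq e_{\beta_t}\chi$, and $u_s\triangleq T^{-1}(a_s|_\Xi)$. Define $v_t\in\operatorname{ran}P_4$ by

$$\langle z,v_t\rangle=\langle z|_\Xi,(T^{-1})^*b_t\rangle,\qquad z\in\operatorname{ran}P_4.$$

Then $\|u_s\|,\|v_t\|\le C\sqrt\kappa$, and $P_{1-\delta}v_t=b_t$.

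The function $e_{\beta_t-\alpha_s}u_s$ belongs to $\operatorname{ran}P_4$ and agrees with $b_t$ on $\Xi$. Its inner product with $v_t$ is therefore $\langle b_t,v_t\rangle=1$. Its inner product with $b_t$ is $\langle u_s,a_s\rangle$, which vanishes because the two spectra are disjoint. Lemma 2.1 now applies with $w_t\triangleq v_t-b_t$. □

**Remark 2.1.** For $S=B_1$, we may let $\delta\to0$, which gives a short proof of the theorem of Ref. 13 for balls. For a regular polygon with $q$ sides, Theorem 2.1 shows that every Riesz basis of exponentials has condition number at least $c\log q$.

## 3. Local Approximations

**Assumption 3.1.** $M$ is a closed, connected, smooth Riemannian manifold of dimension $d\ge2$. The space $V$ is the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda^2$, and $N\triangleq\dim V$.

On $S^d$, the choice $\lambda^2=m(m+d-1)$ gives $V=\mathbb P_m$. From now on, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

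In the proofs, we take $\lambda$ large and multiply all lengths by $\lambda$. The orthogonal projection $P$ onto $V$ becomes the spectral projection of $-\Delta$ for $[0,1]$. Ratios of $L^2$ norms are unchanged.

The rescaled manifolds have uniformly bounded geometry. Hence, interior elliptic estimates and the Sobolev inequality give, with constants independent of $\lambda$,

$$\|z\|_{H^{2k}}\le C_k\|(1-\Delta)^kz\|,\qquad \sum_i\sup_{O_i}|z|^2\le C\|(1-\Delta)^dz\|^2, \tag{13}$$

where $\{O_i\}$ is a cover by unit balls with bounded overlap. In particular, each derivative of $f\in V$ is bounded by a constant times $\|f\|$, both uniformly and in $L^2$. It follows also that $N\le C\lambda^d$.

For a finite positive measure $\mu$, we write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Lemma 3.1.** Suppose that $\|f\|_\mu^2\le\kappa\|f\|^2$ for all $f\in V$. Then, for large $\lambda$ and all $z\in H^{2d}(M)$,

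$$\|z\|_\mu\le C\sqrt\kappa\,\|(1-\Delta)^dz\|. \tag{14}$$

**Proof.** Fix $\phi_0\in C_c^\infty(\mathbb R^d)$ equal to one on $B_1$. In normal coordinates at the center of $O_i$, let $\phi(y)\triangleq\phi_0(y/L)$, with $L\ge1$. By (13), for $\lambda$ large relative to $L$,

$$\|(1-P)\phi\|_\infty\le C\|\Delta^d\phi\|\le CL^{d/2-2d}.$$

Fix $L$ so that the right side is at most $1/2$. Then $|P\phi|\ge1/2$ on $O_i$ and $\|P\phi\|\le C$, so that $\mu(O_i)\le C\kappa$. Now (14) follows from (13). □

Let $R$ be large, with $R^4\le\lambda$, and set

$$\delta\triangleq R^{-1/2}. \tag{15}$$

Fix a ball $\Omega\subset M$ of radius $3R$, and identify it with $B_{3R}$ by normal coordinates. Let $\Delta_0$ be the Euclidean Laplacian and $\varrho$ the volume density. If $q$ denotes $\varrho-1$ or a coefficient of $\Delta-\Delta_0$, then $|q|\le CR/\lambda$, and $|\partial^\nu q|\le C_\nu\lambda^{-|\nu|}$ for $|\nu|\ge1$. Consequently,

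$$|\partial^\nu q|\le C_\nu R^{-1-|\nu|}\quad\text{on }\Omega,\text{ for all }\nu. \tag{16}$$

Let $\omega(y)\triangleq\omega_0(y/R)$, where $0\le\omega_0\le1$ is a fixed smooth function, supported in $B_2$ and equal to one on $B_1$. Define

$$J:L^2(\mathbb R^d)\to L^2(M),\qquad Jz\triangleq\omega z.$$

Then $J^*f=\omega\varrho f$. The next lemma uses the spectral-gap argument of Davis and Kahan (Ref. 17).

**Lemma 3.2.** We have

$$\|PJ(1-P_{1+\delta})\|+\|(1-P)JP_{1-\delta}\|\le C\delta. \tag{17}$$

**Proof.** Let $A\triangleq(1-\Delta)^{-1}$ and $A_0\triangleq(1-\Delta_0)^{-1}$. By (16), the operator $\Delta J-J\Delta_0$ has norm at most $C/R$ from $H^2$ to $L^2$. Hence,

$$\|AJ-JA_0\|=\|A(\Delta J-J\Delta_0)A_0\|\le C/R.$$

It follows that $\|AY-YA_0\|\le C/R$ when $Y$ is either of the operators in (17). For the first one,

$$\|AY\|\ge\|Y\|/2,\qquad\|YA_0\|\le\|Y\|/(1+(1+\delta)^2).$$

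For the second one,

$$\|AY\|\le\|Y\|/2,\qquad\|YA_0\|\ge\|Y\|/(1+(1-\delta)^2).$$

In both cases, $c\delta\|Y\|\le C/R=C\delta^2$. □

Next, fix a smooth $\chi_0$ supported in $B_1$, with $\|\chi_0\|=1$, and set

$$\chi(y)\triangleq R^{-d/2}\chi_0(y/R),\qquad a_s\triangleq e_{\alpha_s}\chi,\qquad b_t\triangleq e_{\beta_t}\chi. \tag{18}$$

These functions are bounded in $H^{2d}$, and $\omega=1$ on their support. Since $\|\nabla\chi\|_{H^{2d}}\le C/R$,

$$\|(1-P_\delta)\chi\|_{H^{2d}}\le C/(R\delta)=C\delta. \tag{19}$$

**Lemma 3.3.** Let $\kappa\ge1$. Suppose that there are functions $f_s\in V$ and bounded linear functionals $L_t$ on $H^{2d}(\mathbb R^d)$, norm continuous in $s,t\in\mathbb T$, with the following properties:

(i) $\|f_s\|\le C\sqrt\kappa$ and $|L_t(z)|\le C\sqrt\kappa\,\|z\|_{H^{2d}}$;

(ii) $|L_t(z)-\langle z,b_t\rangle|\le C\sqrt{\kappa\delta}\,\|z\|$, for all $z\in\operatorname{ran}P_{1-\delta}$;

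(iii) $|L_t(e_{\beta_t-\alpha_s}(a_s-\omega f_s))|\le C\kappa\delta$, for all $s,t$.

Then, $\kappa\ge c\log R$.

**Proof.** Let $u_s\triangleq P_{1+\delta}J^*f_s$. By (16) and the adjoint of the first estimate in (17), $\|\omega f_s-u_s\|\le C\delta\sqrt\kappa$. Both $\omega f_s$ and $u_s$ have $H^{4d}$ norm at most $C\sqrt\kappa$. Interpolating between $L^2$ and $H^{4d}$, we obtain

$$\|\omega f_s-u_s\|_{H^{2d}}\le C\sqrt{\kappa\delta}. \tag{20}$$

Define $v_t\in\operatorname{ran}P_4$ by $L_t(z)=\langle z,v_t\rangle$ for $z\in\operatorname{ran}P_4$. By (i), $\|v_t\|\le C\sqrt\kappa$. The function $\tilde b_t\triangleq e_{\beta_t}P_\delta\chi$ belongs to $\operatorname{ran}P_{1-\delta}$. Hence, (i), (ii), and (19) give

$$|L_t(b_t)-1|+\|P_{1-\delta}v_t-\tilde b_t\|\le C\sqrt{\kappa\delta}. \tag{21}$$

Since $e_{\beta_t-\alpha_s}a_s=b_t$ and $e_{\beta_t-\alpha_s}u_s\in\operatorname{ran}P_4$, it follows from (iii), (20), and (21) that

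$$|\langle e_{\beta_t-\alpha_s}u_s,v_t\rangle-1|\le C\kappa\sqrt\delta.$$

On the other hand,

$$\langle e_{\beta_t-\alpha_s}u_s,\tilde b_t\rangle=\langle u_s,e_{\alpha_s}P_\delta\chi\rangle=0,$$

because the second function has spectrum in $\{|\zeta|\ge1+3\delta\}$. By (21), the functions $w_t\triangleq(1-P_{1-\delta})v_t$ therefore satisfy

$$|\langle e_{\beta_t-\alpha_s}u_s,w_t\rangle-1|\le C\kappa\sqrt\delta. \tag{22}$$

If the right side of (22) exceeds $1/2$, then $\kappa\ge cR^{1/4}$. Otherwise, Lemma 2.1 applies with $K=C\kappa$. In either case, $\kappa\ge c\log R$. □

## 4. Lower Bounds

**4.1. Eigenvalues of the Gram Matrix.** Given nodes $\xi^1,\dots,\xi^n\in M$ and weights $\mu_j>0$, let $\mu\triangleq\sum_j\mu_j\delta_{\xi^j}$. Let $T:V\to L^2(\mu)$ be the restriction map, and let

$$\gamma_1\ge\dots\ge\gamma_N\ge0$$

be the eigenvalues of $T^*T$. For $V=\mathbb P_m$, $n=N$, and unit weights, we have $TT^*=G$, so these are the eigenvalues of (2).

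**Theorem 4.1.** Suppose that Assumption 3.1 holds. There is a constant $C_0\ge1$, depending only on $M$, with the following property. If $1/\lambda\le\epsilon\le1/2$ and $n\le(1+\epsilon)N$, then, for all nodes and weights,

$$\gamma_k\le\frac{C_0\,\gamma_1}{\log(1/\epsilon)},\qquad(1-\epsilon)N\le k\le N. \tag{23}$$

**Proof.** Since (23) is trivial when $\log(1/\epsilon)\le C_0$, we may assume that $\epsilon$ is small, and hence that $\lambda$ is large. It suffices to consider $k=\lceil(1-\epsilon)N\rceil$ with $\gamma_k>0$. Rescale the metric as in Section 3, and scale the weights so that $\gamma_k=1$. Set

$$\kappa\triangleq\gamma_1,\qquad R\triangleq\epsilon^{-1/(2d)}.$$

Then $R^4\le\lambda$.

Let $T^+$ be the pseudoinverse formed from the first $k$ singular values of $T$. Then,

$$\|T^+\|=1,\qquad T^+T=1-E,\qquad TT^+=1-F, \tag{24}$$

where $E$ and $F$ are orthogonal projections of rank at most $\epsilon N$ and $2\epsilon N$, respectively. We extend $E$ by zero to $L^2(M)$.

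The rescaled manifold contains at least $c\lambda^d/R^d\ge cN/R^d$ disjoint balls of radius $3R$. Summing Hilbert–Schmidt norms over these balls, we have

$$\sum_\Omega\big(\|E1_\Omega\|_{HS}^2+\|F1_\Omega\|_{HS}^2\big)\le3\epsilon N.$$

Hence, one of the balls satisfies

$$\|E1_\Omega\|+\|F1_\Omega\|\le C(\epsilon R^d)^{1/2}\le C\delta. \tag{25}$$

We use this ball in Section 3 and define

$$f_s\triangleq T^+(Ja_s),\qquad g_t\triangleq(T^+)^*PJb_t,\qquad L_t(z)\triangleq\langle Jz,g_t\rangle_\mu, \tag{26}$$

where $Ja_s$ is regarded as an element of $L^2(\mu)$. It remains to verify the hypotheses of Lemma 3.3. Since $\|g_t\|_\mu\le C$, property (i) follows from Lemma 3.1.

For (ii), let $z\in\operatorname{ran}P_{1-\delta}$ have norm one, and let $z'\triangleq(1-P)Jz$. By (24),

$$L_t(z)=\langle PJz,Jb_t\rangle-\langle PJz,EJb_t\rangle+\langle z',g_t\rangle_\mu.$$

By (16) and (17), the first term differs from $\langle z,b_t\rangle$ by at most $C\delta$. By (25), the second is at most $C\delta$ in absolute value. For the third, Lemmas 3.1 and 3.2 give

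$$\|z'\|_\mu\le C\sqrt\kappa\,\|(1-\Delta)^dz'\|\le C\sqrt\kappa\,\|z'\|^{1/2}\|(1-\Delta)^{2d}Jz\|^{1/2}\le C\sqrt{\kappa\delta}.$$

For (iii), observe that

$$J\big(e_{\beta_t-\alpha_s}(a_s-\omega f_s)\big)=\omega^2e_{\beta_t-\alpha_s}(Ja_s-f_s). \tag{27}$$

On the nodes, $Ja_s-f_s=F(Ja_s)$. Since $Ja_s$ is supported in $\Omega$, (14) and (25) show that the function in (27) has $L^2(\mu)$ norm at most $C\delta\sqrt\kappa$. This proves (iii).

Lemma 3.3 now gives $\kappa\ge c\log R$, which is (23). □

**Corollary 4.1.** Suppose that Assumption 3.1 holds, that $\kappa\ge1$, and that $\lambda\ge e^{2C_0\kappa}$.

(i) If $\gamma_1\le\kappa\gamma_N$, then $n>(1+e^{-2C_0\kappa})N$.

(ii) If $n\le N$ and $\gamma_1\le\kappa\gamma_n$, then $n<(1-e^{-2C_0\kappa})N$.

**Proof.** Let $\epsilon=e^{-2C_0\kappa}$. If either conclusion failed, (23) would give $\gamma_k\le\gamma_1/(2\kappa)$, with $k=N$ in case (i) and $k=n$ in case (ii). This contradicts the hypothesis. □

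**Corollary 4.2.** Let $d\ge2$ and $m\ge2$. For every fundamental system for $\mathbb P_m$ on $S^d$ and all positive weights,

$$\gamma_{\max}/\gamma_{\min}\ge c\log m.$$

For unit weights and every $\eta>0$, we also have

$$\gamma_{\rm avg}/\gamma_{\min}\ge c_\eta(\log m)^{1-\eta},$$

where $c_\eta>0$ depends only on $d$ and $\eta$.

**Proof.** The first bound is Theorem 4.1 with $\epsilon=1/\lambda$.

For the second, we work on the rescaled sphere, where $\gamma_{\rm avg}=N/\operatorname{vol}(M)$ lies between two positive constants. Write $\gamma\triangleq\gamma_{\min}$. Fix an integer $k\ge1$, and let $D$ be the dimension of the space of polynomials of degree less than $k$ on $\mathbb R^d$.

Suppose that $D+1$ nodes lie in a ball of radius $r\le1$. There is a unit vector $(c_j)$, supported on these nodes, that annihilates all such polynomials in normal coordinates. By Taylor's formula and (13),

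$$\sqrt\gamma\le\sup_{f\in V,\ \|f\|=1}\Big|\sum_jc_jf(\xi^j)\Big|\le C_kr^k.$$

Hence, a ball of radius $c_k\gamma^{1/(2k)}$ contains at most $D$ nodes, and a unit ball contains at most $C_k\gamma^{-d/(2k)}$ nodes. By (13), $\gamma_{\max}\le C_k\gamma^{-d/(2k)}$. The first bound now yields

$$\gamma^{-1-d/(2k)}\ge c_k\log m,$$

and the result follows by taking $k$ large. □

**4.2. Interpolation Operator.** Let $If\triangleq\sum_jf(\xi^j)\ell^j$. The maximum in (1) is the norm of $I$ on $C(S^d)$. The next theorem concerns its mean-square counterpart and involves no weights.

**Theorem 4.2.** Let $d\ge2$ and $m\ge2$. For every fundamental system for $\mathbb P_m$ on $S^d$, there is a nonzero $f\in\mathbb P_{5m}$ such that

$$\|If\|_{L^2}\ge c\sqrt{\log m}\,\|f\|_{L^2}, \tag{28}$$

where $c>0$ depends only on $d$.

**Proof.** Let $\sqrt\kappa\ge1$ be the $L^2$ operator norm of $I$ on $\mathbb P_{5m}$. We may assume that $m$ is large. Rescale the sphere, set $R\triangleq\lambda^{1/4}$, and take any ball $\Omega$ of radius $3R$. Let $Q_k$ be the orthogonal projection onto $\mathbb P_{km}$. We apply Lemma 3.3 with

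$$f_s\triangleq IQ_2Ja_s,\qquad L_t(z)\triangleq\langle IQ_5Jz,Jb_t\rangle.$$

Property (i) is immediate. Property (ii) follows from (16), (17), and the identity

$$IQ_5Jz=PJz+IQ_5(1-P)Jz.$$

To prove (iii), we approximate both factors in (27) by polynomials. For large $m$, the rescaled operator $-\Delta$ is at least $3$ on $\mathbb P_{2m}^\perp$ and at least $5$ on $\mathbb P_{3m}^\perp$. Since $|\alpha_s|^2\le9/4$, (16) gives

$$\|(1-Q_2)Ja_s\|\le C\|(\Delta+|\alpha_s|^2)Ja_s\|\le C/R. \tag{29}$$

Let $\sigma\triangleq\beta_t-\alpha_s$, so that $|\sigma|\le2$, and let $\phi\triangleq\omega^2e_\sigma$. By (16), $\Delta+|\sigma|^2$ maps a function $e_\sigma q$, with $|\partial^\nu q|\le C_\nu R^{-j-|\nu|}$ for all $\nu$, to one of the same form with $j+1$ in place of $j$. Hence, by (13),

$$\|(1-Q_3)\phi\|_\infty\le C\|(\Delta+|\sigma|^2)^d\phi\|\le CR^{d/2-d}\le C/R. \tag{30}$$

By (29) and (30), the function in (27) is within $C\sqrt\kappa/R$, in $L^2$, of

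$$(Q_3\phi)(Q_2Ja_s-f_s)\in\mathbb P_{5m}.$$

The second factor vanishes at every node, so $I$ annihilates this polynomial. The left side of (iii) is therefore at most $C\kappa/R$. Lemma 3.3 gives $\kappa\ge c\log m$. □

**Remark 4.1.** Consider hyperinterpolation based on a positive cubature rule $\mu$ that is exact on $\mathbb P_{2m}$. It maps $f$ to a polynomial of norm at most $\|f\|_\mu$. By Lemma 3.1, its $L^2$ norm on $\mathbb P_{5m}$ is bounded independently of $m$. Thus, Theorem 4.2 separates the two methods by a factor of at least $c\sqrt{\log m}$ in this norm.

## 5. Concluding Remarks

We have shown that no choice of nodes or weights keeps polynomial interpolation on $S^d$, $d\ge2$, well conditioned, and that the condition number grows at least logarithmically with the degree. The cause is the curvature of the boundary of the frequency ball. The argument needs a circle of directions, which is absent for $d=1$, where equally spaced nodes give condition number one.

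Two questions remain. First, for small fixed $\epsilon$ and large degree, the best condition number with $(1+\epsilon)N$ weighted nodes lies between $c\log(1/\epsilon)$ and $C\epsilon^{-2}$, and its order is unknown to us. Second, our proof relies on Plancherel's theorem and does not pass to the uniform norm. It leaves open whether the value of (P), divided by $m^{(d-1)/2}$, tends to infinity.

## References

1. Polak, E., Royset, J. O., and Womersley, R. S., *Algorithms with Adaptive Smoothing for Finite Minimax Problems*, Journal of Optimization Theory and Applications, Vol. 119, pp. 459–484, 2003.
2. Womersley, R. S., and Sloan, I. H., *How Good Can Polynomial Interpolation on the Sphere Be?*, Advances in Computational Mathematics, Vol. 14, pp. 195–226, 2001.
3. Reimer, M., *Constructive Theory of Multivariate Functions*, BI Wissenschaftsverlag, Mannheim, Germany, 1990.
4. Sloan, I. H., and Womersley, R. S., *Extremal Systems of Points and Numerical Integration on the Sphere*, Advances in Computational Mathematics, Vol. 21, pp. 107–125, 2004.
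5. Sloan, I. H., *Polynomial Interpolation and Hyperinterpolation over General Regions*, Journal of Approximation Theory, Vol. 83, pp. 238–254, 1995.
6. Batson, J., Spielman, D. A., and Srivastava, N., *Twice-Ramanujan Sparsifiers*, SIAM Journal on Computing, Vol. 41, pp. 1704–1721, 2012.
7. Landau, H. J., *Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions*, Acta Mathematica, Vol. 117, pp. 37–52, 1967.
8. Marzo, J., *Marcinkiewicz–Zygmund Inequalities and Interpolation by Spherical Harmonics*, Journal of Functional Analysis, Vol. 250, pp. 559–587, 2007.
9. Ortega-Cerdà, J., and Pridhnani, B., *Beurling–Landau's Density on Compact Manifolds*, Journal of Functional Analysis, Vol. 263, pp. 2102–2140, 2012.
10. Lyubarskii, Y. I., and Rashkovskii, A., *Complete Interpolating Sequences for Fourier Transforms Supported by Convex Symmetric Polygons*, Arkiv för Matematik, Vol. 38, pp. 139–170, 2000.
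11. Kozma, G., Nitzan, S., and Olevskii, A., *A Set with No Riesz Basis of Exponentials*, Revista Matemática Iberoamericana, Vol. 39, pp. 2007–2016, 2023.
12. Wan, Z., *Sets with No Riesz Bases of Exponentials*, arXiv:2609.16674, 2026.
13. Ortega-Cerdà, J., *There Are No Riesz Bases of Exponentials in Balls and Triangles*, arXiv:2609.18426, 2026.
14. Huang, X., *Polynomial Spaces Are Locally Paley–Wiener: Spectral Geometry and Sampling Redundancy*, arXiv:2611.25844, 2026.
15. *A Linear Programming Characterization of the Density–Stability Trade-off for Exponential Frames*, arXiv:2612.22017, 2026.
16. Hardy, G. H., Littlewood, J. E., and Pólya, G., *Inequalities*, 2nd Edition, Cambridge University Press, Cambridge, England, 1952.
17. Davis, C., and Kahan, W. M., *The Rotation of Eigenvectors by a Perturbation, III*, SIAM Journal on Numerical Analysis, Vol. 7, pp. 1–46, 1970.
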